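\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Exact Minimization of the Empirical Loss under a Benign Landscape: Only Convex or Smooth Losses Are Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth non-convex regression loss, a benign population landscape lets first order methods reach the global minimizer of the empirical loss at a linear rate. We determine which losses admit such a guarantee. Assuming the hardness of Learning with Errors, a Lipschitz, piecewise smooth loss can be minimized in polynomial time on i.i.d.\ data from every benign model if and only if it is convex or continuously differentiable. For every other loss, including truncated least squares, the best optimization error that an efficient algorithm can guarantee scales as $n^{-2}$ in the sample size, and the gradient method attains this exponent. The lower bound holds for arbitrarily large polynomial sample sizes, even when the population loss is strongly convex.
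\end{abstract}

\section{Introduction}

Non-convex M-estimators are NP-hard to compute on worst-case data, but they often become easy when the data come from a statistical model. The usual explanation is that the population loss has a benign landscape, which the empirical loss inherits once the sample is large. Guarantees of this type come in two strengths. Some reach the optimum only up to the statistical tolerance \cite{anw,lw}. Others reach the exact global optimum: Mei, Bai and Montanari \cite{mbm} prove this for the gradient method, and Qu, Li and Xu \cite{qlx} for SVRG and SAGA. We ask how far the stronger guarantee extends, in the robust regression problem of those two papers:
\begin{equation}\label{eq:erm}
\min_{\theta\in\R^p,\ \|\theta\|\le 1}\ R_n(\theta)=\frac1n\sum_{i=1}^n\rho(y_i-\ip{\theta}{x_i}),\qquad y_i=\ip{\theta^*}{x_i}+\epsilon_i .
\end{equation}

Both papers take $\rho$ to be smooth, as Tukey's bisquare loss is. Two familiar families are thereby left out. The first consists of truncated losses such as $\min\{t^2,t_0^2\}$ and $\min\{|t|,t_0\}$, whose slope jumps down at the cutoff. The second consists of losses such as $\log(1+|t|)$, whose slope jumps up at the origin and then decays. Convolution with the noise smooths these kinks, so the population loss can be as well behaved as before. One might therefore expect that smoothness of $\rho$ is only a convenience, which more data or a better algorithm would make unnecessary.

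We show that it is necessary. At distances of order $1/n$, the kinks of individual samples create many almost tied local minima, arranged as the vertices of a hypercube. Choosing the best vertex is a combinatorial problem. A ripple in the noise density, too faint to affect the convexity of the population loss, makes that problem as hard as Learning with Errors (LWE).

\textbf{Summary of contribution:} The results concern all Lipschitz, piecewise smooth losses, and the lower bounds assume that LWE is hard.
\begin{itemize}
\item We prove a dichotomy. A benign landscape and polynomially many samples make \eqref{eq:erm} solvable in polynomial time exactly when $\rho$ is convex or continuously differentiable.
\item For all remaining losses we find the optimal exponent of the optimization error. The gradient method reaches error $n^{-2}$, up to factors polynomial in $\log n$, the dimension and the conditioning. At every sample size $n=p^b$ with $b>2$, we give models with strongly convex population loss on which it reaches $p^{2+\zeta}/n^2$ and no efficient algorithm reaches $p^{2-\zeta}/n^2$. Here $\zeta>0$ is arbitrary.
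\item For truncated least squares, the hard models have almost isotropic features, a population Hessian with condition number $1+o(1)$, and independent noise whose density is within a factor $1+o(1)$ of the standard Gaussian.
\end{itemize}

\section*{Related work}

The transfer from population to empirical landscapes for smooth losses is developed in \cite{mbm,qlx,zmsx}, and in the proportional regime in \cite{ms}. The smooth half of our dichotomy is essentially due to \cite{mbm,qlx}. For discontinuous scores, the square-root fluctuation behind our upper bound is classical in fixed dimension \cite{js}.

The closest negative result is by Wang, D\'iaz and Jiang \cite{wdj}. They show that robust phase retrieval, whose population landscape is benign, has spurious empirical local minima with probability bounded away from zero as $n\to\infty$. Spurious minima do not by themselves rule out an efficient algorithm, and our theorem does. Jin, Liu, Ge and Jordan \cite{jlgj} prove a query lower bound for optimizing a population loss given an adversarial uniform approximation to it. Here the perturbation is sampling noise and the algorithm sees all the data. Montanari and Zhou \cite{mz} ask which training errors are achievable in polynomial time, and compute those achieved by message passing for Gaussian data with $n\asymp p$.

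Robust regression is NP-hard on worst-case data \cite{bernholt,cww}. Lattice assumptions have given average-case hardness for learning Gaussian mixtures \cite{brst}, sparse regression \cite{gvv} and the symmetric perceptron \cite{vv}. In our models, by contrast, the parameter is unconstrained apart from a ball and is easy to estimate. Our cryptographic tool, the lossy mode of LWE, is due to \cite{gkpv,akpw}. The hypercube problem that we embed is a form of Derrida's random energy model \cite{derrida}.

\section{Problem setup and Assumption}

We write $R=\E R_n$ and $\gap(\theta)=R_n(\theta)-\min_{\|\theta'\|\le1}R_n(\theta')$. Norms are Euclidean or operator norms. The first assumption is that of \cite{mbm,qlx}, with finitely many exceptional points allowed.

\begin{assumption}[Loss]\label{as:loss}
The loss $\rho$ is even, Lipschitz and nondecreasing on $[0,\infty)$. Outside a finite set, the score $\psi=\rho'$ is twice differentiable with $\psi'$ and $\psi''$ bounded.
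\end{assumption}

Thus $\psi(t)=\psi_0(t)+\frac12\sum_l J_l\operatorname{sign}(t-t_l)$, where $\psi_0$ is Lipschitz and the sum is finite, with $J_l\ne0$. This formula defines $\psi$, and hence $\nabla R_n$, everywhere. We call $t_l$ a \emph{kink}, \emph{convex} if $J_l>0$ and \emph{concave} if $J_l<0$. The loss is fixed, and $\psi_0,t_l,J_l$ are computable in polynomial time. We describe computations over the reals; the estimates in the reduction have inverse polynomial slack, so polynomially many bits suffice.

\begin{assumption}[$\kappa$-benign model, $\kappa\ge2$]\label{as:model}
The samples are i.i.d., $\|\theta^*\|\le1/3$, and:
\begin{itemize}
\item $x$ has mean zero and is $1$-sub-Gaussian. The noise $\epsilon$ is independent of $x$ and symmetric, with density at most $\kappa$.
\item $\ip{\nabla R(\theta)}{\theta-\theta^*}\ge\|\theta-\theta^*\|^2/\kappa$ for $\|\theta\|\le1$.
\item $R$ is $1/\kappa$-strongly convex on $\{\|\theta-\theta^*\|\le1/\kappa\}$.
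\end{itemize}
\end{assumption}

The last two items are the properties of the population loss on which \cite{mbm,qlx} build. We call $\rho$ \emph{tractable} if there is an algorithm with the following guarantee. For every $\kappa$-benign model and every $n\ge\operatorname{poly}(p,\kappa)$, given the sample, $\kappa$ and $\varepsilon$, it runs in time $\operatorname{poly}(n,\log(1/\varepsilon))$ and returns a feasible $\theta$ with $\gap(\theta)\le\varepsilon$ with probability at least $2/3$.

\begin{assumption}[LWE]\label{as:lwe}
Let $M$ and the prime $q$ be polynomial in $\ell$, and let $\upsilon\ge2\sqrt\ell/q$. Let $B\in\Z_q^{\ell\times M}$ and $\mathbf s\in\Z_q^\ell$ be uniform, and $\mathbf e\sim\mathcal N(0,\upsilon^2I_M)$. No randomized polynomial time algorithm, given $B$, distinguishes $B^T\mathbf s/q+\mathbf e \bmod 1$ from a uniform vector of $(\R/\Z)^M$ with non-negligible advantage.
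\end{assumption}

By Regev's theorem \cite{regev}, this holds unless the length of the shortest vector of every lattice can be approximated within some polynomial factor in quantum polynomial time.

\section{Algorithm and Analysis}

The only algorithm we analyze is the projected gradient method
$$\theta^{t+1}=\Pi\big(\theta^t-\eta\nabla R_n(\theta^t)\big),\qquad\theta^0=0,$$
where $\Pi$ is the projection onto the unit ball.

\subsection{Theoretical results}

The letters $c,C$ denote positive constants that depend only on $\rho$ and may change between occurrences. We first record what the gradient method achieves.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions \ref{as:loss} and \ref{as:model} hold, $n\ge C\kappa^9p\log n$ and $\eta=c\kappa^{-3}$. With probability at least $1-1/n$, for all $t$,
$$\gap(\theta^t)\le C\kappa\, e^{-ct/\kappa^4}+C\kappa^7\Big(\frac{p\log n}{n}\Big)^2 .$$
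If $\rho$ has no kink, the second term can be omitted.
\end{theorem}

Our main result shows that a term of order $n^{-2}$ is unavoidable.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho$ satisfy Assumption \ref{as:loss}, be non-convex and have a kink. Fix $b>2$ and $\zeta>0$. For an infinite sequence of dimensions $p$, with $n=\lceil p^b\rceil$, there is an efficiently samplable random model with $\theta^*=0$ and $\|x\|\le1$ such that:
\begin{enumerate}
\item The model is $p^{1+\zeta}$-benign, and $R$ is $p^{-1-\zeta}$-strongly convex on the whole unit ball.
\item With probability $1-o(1)$, the gradient method with a suitable step size reaches $\gap\le p^{2+\zeta}/n^2$ within $p^\zeta$ steps.
\item Under Assumption \ref{as:lwe}, the output of every randomized polynomial time algorithm has $\gap>p^{2-\zeta}/n^2$ with probability $1-o(1)$, even if the algorithm is told the model.
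\item Suppose $\rho$ has concave kinks, all with the same jump. Then the noise density is within a factor $1+o(1)$ of the standard Gaussian density, $\E\psi(z+\epsilon)>0$ for all $z>0$, and $\E xx^T$ and $\nabla^2R(\theta)$ have condition number $1+o(1)$, uniformly on the ball.
\end{enumerate}
\end{theorem}

\begin{corollary}[Dichotomy]\label{cor}
Under Assumption \ref{as:lwe}, a loss satisfying Assumption \ref{as:loss} is tractable if and only if it is convex or continuously differentiable. For every other such loss and every $\zeta>0$, no polynomial time algorithm guarantees $\gap\le\operatorname{poly}(p,\kappa)\,n^{-2-\zeta}$ for all $\kappa$-benign models and all $n\ge\operatorname{poly}(p,\kappa)$.
\end{corollary}

\begin{proof}
Convex losses are handled by the ellipsoid method, and losses without kinks by Theorem \ref{thm:upper}. For the others, apply Theorem \ref{thm:lower} with $b$ large enough to dominate the given polynomials.
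\end{proof}

We add four remarks.
\begin{itemize}
\item Part 4 covers both truncated losses of the introduction. Its models are also benign for the bisquare loss. So, for large $b$, the bisquare estimator is computed at a linear rate on the very samples on which truncated least squares is intractable.
\item The barrier $(p/n)^2$ is the square of the usual statistical tolerance $p/n$. It limits computation of the estimator, and does not prevent accurate estimation of $\theta^*$.
\item Over all benign models we determine the exponent of $n$. On the hard models, parts 2 and 3 also determine the exponent of $p$. The powers of $\kappa$ in Theorem \ref{thm:upper} are not optimized.
\item The hard noise density depends on $n$, and the hard features include rare points of high leverage. We do not prove hardness for exactly Gaussian features or noise.
\end{itemize}

\section{Roadmap of the proof}

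Full proofs are in the appendix. For the upper bound, moving $\theta$ by $r$ carries about $nr$ residuals across a kink. The empirical gradient therefore fluctuates by about $\sqrt{rp/n}$, while the population gradient changes in proportion to $r$. The population wins until $r$ is of order $p/n$, up to conditioning.

The lower bound works below that distance and has three steps. The first step creates binary choices. Along each of many coordinates, called \emph{sites}, the empirical loss is a random function whose global minimizer jumps as a linear term is varied. We arrange for almost all jumps to have length exactly one, in suitable units. By chance, some sites are very close to a jump, and they can be switched almost for free.

The second step makes the choices interact. A ripple in the noise density, convolved with a kink, gives a ripple in the population loss. Features built from a matrix $A$, called \emph{readers}, turn it into a term proportional to
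$$\sum_{j=1}^m\cos\big(\vartheta_j+2\pi(A\Delta)_j\big),$$
where the integer vector $\Delta$ records the switches and the phases $\vartheta_j$ are nearly uniform. Further features, called \emph{fillers}, cancel the quadratic interactions between sites. Most of the work is to show that every near-minimizer, although free to move all coordinates continuously, must make this sum very negative when $A$ is uniform.

The third step uses LWE. A uniform $A$ is indistinguishable from a lossy one, for which $A\Delta \bmod 1$ takes, up to a small error, too few values for the sum ever to be that negative. An accurate optimizer would tell the two apart.

\section{Conclusion and future work}

Among Lipschitz, piecewise smooth regression losses, and assuming LWE, the landscape argument of \cite{mbm,qlx} already reaches essentially every non-convex loss for which its conclusion holds over all benign models. A kink replaces exact convergence by an error of order $n^{-2}$, whatever efficient algorithm is used.

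It remains open whether the same barrier holds for Gaussian features and noise. The ReLU regression and $k$-means objectives also have concave kinks, and it would be interesting to extend the reduction to them.

\appendix

\section{The upper bound}

The following deterministic lemma is used for both theorems.

\begin{lemma}\label{lem:det}
Let $F$ be a rescaled empirical loss whose minimum over a ball is attained at an interior point $\hat u$. Suppose that $\nabla F=G+Z$ on the ball, where $G$ is $L$-Lipschitz and, with $r=\|u-\hat u\|$,
$$\ip{G(u)-G(\hat u)}{u-\hat u}\ge\mu r^2,\qquad\|Z(u)-Z(\hat u)\|\le\mu r/4+\delta .$$
Then $\|\nabla F(\hat u)\|\le\delta$ and
$$\tfrac38\mu r^2-2\delta r\le F(u)-F(\hat u)\le Lr^2+2\delta r .$$
The projected gradient method with $\eta=\mu/(16L^2)$ satisfies $r_t^2\le e^{-t\mu^2/(32L^2)}r_0^2+18\delta^2/\mu^2$.
\end{lemma}

\begin{proof}
Increments of $F$ are integrals of $\nabla F$ along segments. For a unit vector $v$ and small $r$ this gives $0\le F(\hat u+rv)-F(\hat u)\le r\ip{\nabla F(\hat u)}{v}+r\delta+O(r^2)$, so $\|\nabla F(\hat u)\|\le\delta$. Hence
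$$\ip{\nabla F(u)}{u-\hat u}\ge\tfrac34\mu r^2-2\delta r\ge\tfrac12\mu r^2-4\delta^2/\mu,\qquad\|\nabla F(u)\|\le2Lr+2\delta .$$
Integration gives the bounds on $F$. Projection is non-expansive, so expanding the square gives $r_{t+1}^2\le(1-\eta\mu/2)r_t^2+9\eta\delta^2/\mu$.
\end{proof}

\begin{lemma}\label{lem:dev}
In the setting of Theorem \ref{thm:upper}, put $Z=\nabla R_n-\nabla R$ and $e_n=p\log n/n$. Then $\nabla R$ is $C\kappa$-Lipschitz. With probability at least $1-1/n$, we have $\|Z(\theta^*)\|\le C\sqrt{e_n}$ and, on the unit ball,
$$\|Z(\theta)-Z(\theta')\|\le C\big(\sqrt{\kappa e_n\|\theta-\theta'\|}+e_n\big).$$
If $\rho$ has no kink, the left side is also at most $C\sqrt{e_n}\|\theta-\theta'\|$.
\end{lemma}

\begin{proof}
A jump contributes to $\psi(z-\epsilon)-\psi(z'-\epsilon)$ only if $\epsilon$ lies in an interval of length $|z-z'|$. Thus $\E|\psi(z-\epsilon)-\psi(z'-\epsilon)|\le C\kappa|z-z'|$, which gives the Lipschitz bound.

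For a unit vector $v$, the quantity $\ip{v}{\nabla R_n(\theta)-\nabla R_n(\theta')}$ is an average of i.i.d.\ copies of a variable $Y$. Since $\psi$ is bounded,
$$\E|Y|^j\le C^j\kappa\,\E\big[|\ip xv|^j\,|\ip{x}{\theta-\theta'}|\big]\le C^jj!\,\kappa\|\theta-\theta'\| .$$
Bernstein's inequality and a union bound give the claimed estimate for all $v$ in a $1/4$-net and all $\theta,\theta'$ in an $n^{-4}$-net. The bound at $\theta^*$ follows in the same way.

We may assume $\max_i\|x_i\|\le n$. Moving $\theta$ to its net point then changes the $i$th summand by at most $C|\ip{x_i}v|(n^{-3}+I_i)$, where $I_i$ indicates that the residual at the net point is within $n^{-3}$ of a kink. By Bernstein's inequality these bounds average to $O(e_n)$ at every net point.

If there is no kink, apply the same net argument to the sub-exponential summands $\ip{x_i}{v}^2\psi'(y_i-\ip\theta{x_i})$. The function $\psi'$ is again a Lipschitz function plus finitely many steps. So the empirical Hessian is uniformly within $C\sqrt{e_n}$ of its mean, and we integrate along segments.
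\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\hat\theta$ minimize $R_n$. We have $R(\theta)-R(\theta^*)\ge\|\theta-\theta^*\|^2/(2\kappa)$ and $\sup\|Z\|\le C\sqrt{\kappa e_n}$. Therefore $\|\hat\theta-\theta^*\|\le C\kappa^{3/2}\sqrt{e_n}\le c\kappa^{-3}$, with $c$ as small as we wish. In particular $\hat\theta$ is interior.

It follows that $\ip{\nabla R(\theta)-\nabla R(\hat\theta)}{\theta-\hat\theta}\ge\|\theta-\hat\theta\|^2/(2\kappa)$ on the ball. If $r=\|\theta-\theta^*\|\le1/\kappa$, this is strong convexity. Otherwise, since $\nabla R(\theta^*)=0$, the left side is at least $r^2/\kappa-C\kappa r\|\hat\theta-\theta^*\|\ge3r^2/(4\kappa)$, which suffices.

Now apply Lemma \ref{lem:det} with $G=\nabla R$, $\mu=1/(2\kappa)$, $L=C\kappa$ and $\delta=C\kappa^2e_n$. If there is no kink, take $\delta=0$.
\end{proof}

\section{The hard models}

\subsection{Construction}

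For an integer $\ell\to\infty$ set
$$k=\ell^2,\quad m=k^{80},\quad M=k^{200},\quad d=M+m,\quad\lambda=k^{-26},\quad T=k^{60},\quad K=M^{12}.$$
The coordinates form $Q$ blocks of size $d$, so $p=Qd$. We take $Q$ to be a fixed power of $k$, large enough that $K^{50}\le p^{\min\{\zeta,b-2\}}$. Thus $n$ is polynomial in $k$, and $\Lambda=\log^2n$ is $O(\log^2k)$. A normalizing number $\nu\asymp n/(QmK^4)$ is fixed below. For large $k$ it satisfies
\begin{equation}\label{eq:nu}
pK^{40}\le n/(pK^4)\le\nu\le n/Q .
\end{equation}
``With high probability'' means with probability $1-o(1)$.

\paragraph{The noise.}
We choose a fixed even Lipschitz density $\varphi$ and write
$$\alpha_0=\int\varphi\,\psi_0',\qquad\alpha=\int\varphi\,d\psi=\alpha_0+\sum_lJ_l\varphi(t_l).$$

\emph{Case I: there is a concave kink $t_0$, with jump $J_0$.} Let $\varphi$ be the standard Gaussian density, so that $\alpha=\int t\psi(t)\varphi(t)\,dt>0$. If some concave kinks have other jumps, cut $\varphi$ off to zero in small neighborhoods of them and renormalize. This keeps $\alpha>0$.

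\emph{Case II: all kinks are convex.} Let $t_0$ be one of them. As $\rho$ is not convex, $\psi'<0$ on some interval. Let $\varphi$ be piecewise linear, with almost all its mass on that interval and its mirror image, and with thin tall peaks at $\pm t_0$. Then $\alpha_0<0<\alpha$.

Put $\beta=\int\varphi(t)\cos(\Omega t)\,d\psi(t)$. As $\Omega\to\infty$, this equals the nonzero trigonometric polynomial $\sum_lJ_l\varphi(t_l)\cos(\Omega t_l)$ plus $o(1)$. The mean square of that polynomial is bounded below on all intervals of some fixed length. So we can choose $\Omega$ with
$$|\beta|\ge c,\qquad\omega:=\Omega/(K^2\nu)\in[8\pi\sqrt M,9\pi\sqrt M].$$
The noise has density
$$f(e)\ \propto\ \varphi(e)(1+k^{-12}\cos\Omega e)+\chi(e).$$
In Case I, $\chi=0$. In Case II,
\begin{align*}
\chi(e)&=\frac{K\Lambda}{\lambda}\sum_{t\in\{t_0,-t_0\}}\mathbf 1\{\lambda\nu(e+t)\in\mathcal T\},\\
\mathcal T&=\big\{y:\operatorname{dist}(y,\Z)\le1/K,\ \sqrt{\nu/K}\le|y|\le K\sqrt\nu\big\}.
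\end{align*}
This term will place most kinks of the empirical loss near a lattice. Its total mass is at most $K^2/\sqrt\nu$, and $f\le K^2$.

Let $g(z)=\E\psi(z-\epsilon)$. Then $g'(z)=\int f(z-t)\,d\psi(t)$ almost everywhere. The measure $d\psi$ is even, so for $|z|\le c$,
\begin{equation}\label{eq:g}
g'(z)=\alpha+k^{-12}\beta\cos\Omega z+\tilde\chi(z)+O\big(|z|+K^2/\sqrt\nu\big).
\end{equation}
Here $\tilde\chi$ is the contribution of $\chi$ at the kinks. It lies in $[0,CK\Lambda/\lambda]$ and vanishes for $|z|\le(K\nu)^{-1/2}$. The same expansion holds for $\psi_0$, with $\alpha_0$ in place of $\alpha$, a bounded coefficient in place of $\beta$, and no term $\tilde\chi$.

\paragraph{The features.}
Let $A$ be uniform on $[-\frac12,\frac12)^{m\times M}$, conditioned on $\|A\|\le\sqrt M$. This condition holds with high probability, because $\E\|AA^T-\frac M{12}I\|_F^2\le m^2M$. Put
$$O=\big(\tfrac{2\pi}{\omega}A,\ \tfrac12I_m\big)\in\R^{m\times d},\qquad\text{so that }\|O\|<1 .$$
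Every block has the following \emph{atoms} $v\in\R^d$, each with a scale $K_v$ and a weight $c_v$.
\begin{center}
\begin{tabular}{llll}
 & directions $v$ & $K_v$ & $c_v$\\ \hline
readers & rows of $O$ & $K^2$ & $1/\alpha$\\
fillers & rows of $(I-O^TO)^{1/2}$ & $K$ & $1/\alpha$\\
sites, Case I & first $M$ coordinate vectors & $|J_0|/(1+\lambda\alpha_0)$ & $\lambda$\\
sites, Case II & first $M$ coordinate vectors & $\lambda$ & $2/|\alpha_0|$
\end{tabular}
\end{center}
Readers and fillers together satisfy $\sum vv^T=I$.

A feature vector is supported on one block. For each block and atom, it equals $\pm v/(KK_v)$, with a random sign, with probability $c_vK_v^2\nu/n$. For each block, with probability $k/n$ it equals $\xi/K$ with $\xi$ uniform on $[-T,T]^d$; we call such a sample a \emph{tilt}. The number $\nu$ is chosen so that these probabilities sum to one. Changing the sign of a sample changes neither its loss nor the law of its noise, so in the analysis we take all atoms with sign $+$.

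\begin{proof}[Proof of Theorem \ref{thm:lower}, parts 1 and 4]
The features are symmetric with $\|x\|\le K^{-1/2}$, hence $1$-sub-Gaussian. Their covariance is block diagonal, with blocks
$$\frac{\nu}{nK^2}\Big(\frac1\alpha I+\sum_{\text{sites}}c_vvv^T+\frac{kT^2}{3\nu}I\Big).$$
We have $\nabla R(\theta)=\E[g(\ip x\theta)x]$, and \eqref{eq:g} gives $g'\ge\alpha/2$ on $|z|\le K^{-1/2}$. By \eqref{eq:nu}, $R$ is $1/(2pK^6)$-strongly convex on the ball. Also $\nabla R(0)=0$ and $f\le K^2$. This proves part 1.

In part 4, $\varphi$ is Gaussian, $f/\varphi=1+o(1)$, the sites have weight $o(1)$, and $g'=\alpha+o(1)$ on $|z|\le K^{-1/2}$. This gives the condition numbers. By \eqref{eq:g}, $g>0$ on some fixed interval $(0,c]$. For $z>c$, write $g(z)=\int_0^\infty\psi(t)[f(t-z)-f(t+z)]\,dt$. This is positive because the ratio $\int_0^\infty\psi(t)\varphi(t+z)\,dt\big/\int_0^\infty\psi(t)\varphi(t-z)\,dt$ decreases in $z$ and is below one at $z=c$.
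\end{proof}

\subsection{Localization}

In this subsection and the next, $A$ is any matrix with entries in $[-\frac12,\frac12)$ and $\|A\|\le\sqrt M$.

Write a block of $\theta$ as $Ku/\nu$, so that $\|u\|\le\nu/K$. Let $F(u)$ be $\nu$ times the total loss of the samples in that block. Then $n\nu R_n$ is the sum of these functions over the blocks. Let $F^-$ be $F$ without the tilts. Thus
$$F^-(u)=\sum_vF_v(\ip vu),\qquad F_v'(y)=\frac1{K_v}\sum_{\epsilon}\psi\Big(\frac{y}{K_v\nu}-\epsilon\Big),\qquad(\E F_v)''(y)=c_v\,g'\Big(\frac y{K_v\nu}\Big),$$
where $\epsilon$ runs over the noise values of the samples at atom $v$.

Put $Z_v=F_v'-\E F_v'$. With high probability, every block has at most $2k$ tilts, and for all blocks, atoms and $|y|,|y'|\le\nu/K$,
\begin{equation}\label{eq:coarse}
|Z_v(0)|\le C\sqrt{\nu\log n},\qquad|Z_v(y)-Z_v(y')|\le k^{27}\sqrt{1+|y-y'|}.
\end{equation}
Moreover, for $|y|,|y'|\le2M\sqrt\nu$, the readers, the fillers and the $\psi_0$-parts of the sites satisfy
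\begin{equation}\label{eq:fine}
|Z_v(y)-Z_v(y')|\le k\sqrt{(1+|y-y'|)/K}.
\end{equation}
Both follow from Bernstein's inequality. In \eqref{eq:coarse}, the summands of an increment are $O(1/\lambda)$ and their total variance is $O(\Lambda\lambda^{-2}(1+|y-y'|))$. In \eqref{eq:fine}, the readers and fillers are in the range where $\tilde\chi$ vanishes. There the summands are $O(1/K)$ and the variance is $O(|y-y'|/K)$. A fine grid makes the bounds uniform, since $\psi$ is a Lipschitz function plus monotone steps.

Let $G=\nabla\E F^-$ and $Z=\nabla F^--G$. By \eqref{eq:g}, $\E F^-$ is $\frac12$-strongly convex and $G$ is $K^2$-Lipschitz. By \eqref{eq:coarse},
$$\|Z(u)-Z(u')\|\le\tfrac18\|u-u'\|+Ck^{54}\sqrt d .$$
The tilts add a gradient of norm at most $CkT\sqrt d$. As $G(0)=0$ and $\|Z(0)\|\le C\sqrt{d\nu\log n}$, all minimizers of $F^-$ and of $F$ have norm at most $M\sqrt\nu$. So Lemma \ref{lem:det} applies to both, with $\mu=\frac12$, $L=K^2$ and $\delta=k^{162}$.

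By \eqref{eq:nu}, the block minimizers together form an interior feasible point. Hence
\begin{equation}\label{eq:sum}
n\nu\gap(\theta)=\sum_{\text{blocks}}\big(F(u)-\min F\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 2]
Apply Lemma \ref{lem:det} to all blocks at once, with $\delta\sqrt Q$ in place of $\delta$. After $O(K^4\log n)$ steps the gap is at most $CK^2Q\delta^2/(n\nu)\le K^7p^2/n^2$.
\end{proof}

From now on we fix one block. Let $u^-$ minimize $F^-$. The gradient method on $F^-$ computes, without using the tilts, a point $u^0$ within $10\delta$ of $u^-$. Lemma \ref{lem:det} gives $F(u)-F(u^-)\ge\frac3{16}r^2-3\delta r$ for $r=\|u-u^-\|$. Therefore
\begin{equation}\label{eq:loc}
F(u)\le\min F+1\quad\Longrightarrow\quad\|u-u^0\|\le M .
\end{equation}
We work in the box $\mathcal B=\{\|u-u^0\|_\infty\le2M\}$, whose diameter is at most $M^2$.

\begin{lemma}\label{lem:annulus}
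In Case II, with high probability, $\sqrt{\nu/K}+1\le|u_i|\le K\sqrt\nu-1$ for all $u\in\mathcal B$ and $i\le M$.
\end{lemma}

\begin{proof}
The upper bound is clear. If the lower bound fails, then $|u_i^-|\le2\sqrt{\nu/K}$. By \eqref{eq:g}, the readers and fillers contribute $u_i^-+O(K^3)$ to $G_i(u^-)$, and the site contributes $O(\Lambda(1+|u_i^-|)/\lambda)$. Also $\|\nabla F^-(u^-)\|\le\delta$, and $\|Z(u^-)-Z(0)\|\le K\nu^{1/4}$ by \eqref{eq:coarse}. So $|\partial_iF^-(0)|\le k^{27}\sqrt{\nu/K}$.

Condition on the number of samples at site $i$, which is $\asymp\lambda^2\nu$ except with exponentially small probability, and on all other samples. Then $\partial_iF^-(0)$ is a constant plus $\lambda^{-1}$ times a sum of that many i.i.d.\ copies of $\psi(\epsilon)$. These have variance at least $c$, since $\alpha=-\int\psi\varphi'\neq0$. By the Berry--Esseen theorem the last inequality has probability $O(k^{27}/\sqrt K)=o(1/M)$.
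\end{proof}

\subsection{The local form of the empirical loss}

For a site $v$ let $s=1+c_v\alpha_0$. Thus $s=1+o(1)$ in Case I and $s=-1$ in Case II. Define
$$P_i(t)=\frac s2t^2+\frac1{2K_v}\sum_\epsilon\sum_lJ_l\,\big|t-K_v\nu(\epsilon+t_l)\big|\quad(i\le M),\qquad P_i(t)=\frac{t^2}2\quad(i>M),$$
where $\epsilon$ runs over the samples at site $i$. Define also
$$V(u)=-\frac{k^{-12}\beta}{\alpha\omega^2}\sum_{j=1}^m\cos\big(\omega(Ou)_j\big),\qquad D(u)=F^-(u)-\sum_iP_i(u_i)-V(u),$$
and the \emph{field} $h=-\nabla D(u^0)+\sum_{\text{tilts}}\psi(\epsilon)\xi$. Having defined $h$, in Case II we move every kink of $P_i$ that is within $1/K$ of an integer to that integer.

\begin{lemma}\label{lem:local}
With high probability, $F=\mathrm{const}+H+O(M^{-2})$ on $\mathcal B$, where
$$H(u)=\sum_i\big(P_i(u_i)-h_iu_i\big)+V(u).$$
\end{lemma}

\begin{proof}
By \eqref{eq:g}, the constant curvatures of the readers and fillers add up to $I$, the $\psi_0$-part of a site adds $c_v\alpha_0$, and the ripples of the readers give $V$. So the variation of $\nabla D$ on $\mathcal B$ has three sources.
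\begin{itemize}
\item The fluctuations \eqref{eq:fine} contribute $O(kM\sqrt{d/K})$.
\item The ripples of fillers and sites have frequency at least $K$, and contribute $O(\sqrt d/K)$.
\item The remainder in \eqref{eq:g} contributes $O(M^2K^2/\sqrt\nu)$.
\end{itemize}
The total is at most $M^2/\sqrt K=M^{-4}$, so $D$ is affine on $\mathcal B$ up to $M^{-2}$.

With high probability no tilt has noise within $\nu^{-1/4}$ of a kink. Its gradient on $\mathcal B$ is then $-\psi(\epsilon)\xi+O(M^3/\sqrt\nu)$. Finally, each site has $O(M\Lambda)$ kinks in or next to the box with high probability, so moving the kinks changes $H$ by a constant plus $O(M^2\Lambda/(\lambda K))$.
\end{proof}

None of the events used so far involves the vectors $\xi$. On those events, \eqref{eq:loc} and Lemma \ref{lem:local} hold for all values of these vectors in $[-2T,2T]^d$.

With high probability some tilt has $|\psi(\epsilon)|\ge c$. Let $\xi^*$ be the vector of the first such tilt. Given everything except $\xi^*$, the fields $h_i$ are independent and uniform on intervals of length $\asymp T$.

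For a site $i$ and a real number $\mathsf h$, consider $W_{\mathsf h}(t)=P_i(t)-\mathsf ht$ on the $i$th side of $\mathcal B$. Since $|V|=o(1)$, \eqref{eq:loc} and Lemma \ref{lem:local} show that its minimizers stay at distance at least $M$ from the endpoints, for all $\mathsf h$ within $1$ of the range of $h_i$. Call $\mathsf h$ a \emph{shock} if the minimizer is not unique.

\begin{lemma}\label{lem:sites}
With high probability over everything except $\xi^*$, the following holds at every site, for all $0<\gamma\le1/8$. The shocks can be divided in polynomial time into \emph{simple} and non-simple ones so that:
\begin{enumerate}
\item[(a)] Over $h_i$, the probability of a shock within $\gamma$ of $h_i$ is $O(\lambda\gamma)$. For a non-simple shock it is $O(\lambda^2\Lambda\gamma)$. The probability of a simple shock in $(h_i,h_i+\gamma)$ is at least $c\lambda\gamma/\Lambda$.
\item[(b)] Suppose no shock is within $\gamma$ of $h_i$, and let $z_i$ minimize $W=W_{h_i}$. Then $W$ is $\frac12$-strongly convex on a closed interval $I_i\ni z_i$, possibly a point, and each $y$ has some $y'\in I_i$ with $W(y)\ge W(y')+\gamma|y-y'|$. Consequently
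$$W(y)\ge W(z_i)+\gamma|y-z_i|-\gamma^2 .$$
\item[(c)] Suppose a simple shock $\mathsf h$ is within $\gamma$ of $h_i$. Then there are two \emph{wells} $t,t+1$, with $W(t+1)-W(t)=\mathsf h-h_i$, that contain all minimizers of $W=W_{h_i}$, and
$$W(y)\ge\min W+\gamma\operatorname{dist}(y,\{t,t+1\})-\gamma^2 .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Minimizers of $W_{\mathsf h}$ are nondecreasing in $\mathsf h$ and continuous between shocks. Hence distinct shocks jump over disjoint open intervals. The functions are piecewise quadratic, so all shocks can be listed in polynomial time.

\emph{Case I.} In the range $|t|\le2M\sqrt\nu$, each sample gives at most one kink of $P_i$. Kinks have intensity $O(\lambda)$. Concave kinks have intensity $\asymp\lambda$, and each lowers the slope by exactly $|J_0|/K_v=s$. Call a kink \emph{isolated} if there is no other within distance $\Lambda$.

By Chernoff bounds and a union bound over sites and intervals with integer endpoints, we may assume that every interval of length $r$ has $O(\lambda r+\log n)$ kinks. We may also assume that every interval of length $\asymp T$ has $\asymp\lambda T$ concave kinks and $O(\lambda^2\Lambda T)$ non-isolated kinks. For the last count, expose the $O(\lambda T)$ kinks in and next to the interval one at a time. Each lands within $\Lambda$ of an earlier one with conditional probability $O(\lambda\Lambda)$, and there are at most three non-isolated kinks per such landing.

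The first count gives
\begin{equation}\label{eq:slope}
P_i'(t)-P_i'(t')=(1+o(1))(t-t')+O(\log n).
\end{equation}
So as $h_i$ runs over its range, the minimizer sweeps an interval of length $\asymp T$. The function $P_i$ is $s$-strongly convex between concave kinks, so every shock jumps over a concave kink.

Let $\tau$ be an isolated concave kink and $\mathsf h=P_i'(\tau-)-s/2$. For $|h_i-\mathsf h|\le1/8$ put $t=\tau-\frac12+(h_i-\mathsf h)/s$. Within distance $\Lambda$ of $\tau$, we have $W'(y)=s(y-t)$ to the left of $\tau$ and $W'(y)=s(y-t-1)$ to the right. Together with \eqref{eq:slope}, this gives
$$W(y)\ge\min\{W(t),W(t+1)\}+\tfrac14\operatorname{dist}(y,\{t,t+1\})^2$$
everywhere. Thus $\mathsf h$ is a shock, which we call simple. Part (c) follows from $r^2/4\ge\gamma r-\gamma^2$. There are $\asymp\lambda T$ simple shocks and $O(\lambda^2\Lambda T)$ others.

\emph{Case II.} By Lemma \ref{lem:annulus} and Chernoff bounds, every integer in the box carries $\asymp\Lambda$ kinks, and every interval of length $r$ has $O(\lambda r+\log n)$ non-integer kinks. Each kink raises the slope by $\asymp1/\lambda$, and $P_i''=-1$ between kinks. So minimizers are kinks, and they sweep an interval of length $\asymp\lambda T/\Lambda$ as $h_i$ runs over its range. That interval has $O(\lambda^2T/\Lambda)$ non-integer kinks.

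Let $t$ be an integer with no kink in $(t,t+1)$, and let $\mathsf h=P_i(t+1)-P_i(t)$. Suppose $|h_i-\mathsf h|\le1/8$. On $[t,t+1]$, $W$ exceeds its chord by $(y-t)(t+1-y)/2$. Outside that interval it increases away from it with slope at least one. So $\mathsf h$ is a shock, which we call simple, and (c) holds. There are $\asymp\lambda T/\Lambda$ simple shocks. Every other shock jumps over an interval between consecutive kinks with a non-integer endpoint, so there are $O(\lambda^2T/\Lambda)$ of them.

In both cases simple shocks are at least $1/8$ apart, by (c). The counts therefore give (a).

For (b), let $I_i$ be the interval between the minimizers of $W_{h_i-\gamma}$ and $W_{h_i+\gamma}$. By continuity, each of its points is a minimizer for some field. So it contains no concave kink in Case I, and it is a single point in Case II. For $y\notin I_i$, let $y'$ be the nearer endpoint and use its minimality for $W_{h_i\pm\gamma}$. The last inequality follows from strong convexity and $r^2/4\ge\gamma r-\gamma^2$.
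\end{proof}

\section{The reduction}

Let $z_i$ minimize $W_{h_i}$ for $i\le M$, and let $z_i=h_i$ for $i>M$. Put
$$\Phi(\vartheta)=\sum_{j=1}^m\cos\vartheta_j,\qquad a=\frac{k^{-12}|\beta|}{\alpha\omega^2}\asymp k^{-212},\qquad\sigma=a\sqrt m\asymp k^{-172}.$$
Let $\vartheta=\omega Oz \bmod 2\pi$, with $\pi$ added to each coordinate if $\beta>0$. Then
$$H(z+w)=H_0+\sum_iU_i(w_i)+a\,\Phi(\vartheta+\omega Ow),$$
where $H_0$ is a constant, $U_i(w)=W_{h_i}(z_i+w)-W_{h_i}(z_i)\ge0$ for $i\le M$, and $U_i(w)=w^2/2$ for $i>M$.

The last $m$ coordinates of $\xi^*$ do not affect the functions $U_i$. They enter $\vartheta_j$ only through the term $\omega h_{M+j}/2$. So, given everything else, $\vartheta$ is within total variation $O(m/(\omega T))=o(1)$ of the uniform law on the torus. This holds for every admissible $A$.

Define
$$\gamma_0=\pi am,\qquad\gamma_1=k^{22}\sigma,\qquad\gamma_2=k^{-3/4}\sigma,$$
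so that $\gamma_2<\gamma_1<\gamma_0=o(1)$. For $j=0,1$, let $S_j$ be the set of sites with a shock within $\gamma_j$ of $h_i$.

Given $u$, define $\Delta(u)\in\{0,\pm1\}^M$ as follows. If $i\in S_1$ and its shock is simple, $z_i+\Delta_i$ is the well nearer to $u_i$. Otherwise $\Delta_i=0$. Both $\vartheta$ and $\Delta(u)$ are computable in polynomial time by whoever generated the sample. If any step of this computation fails, we set $\Delta=0$.

\begin{lemma}\label{lem:main}
With high probability over the random matrix $A$ and the sample, every $u$ with $F(u)\le\min F+\sigma$ satisfies
$$\Phi\big(\vartheta+2\pi A\Delta(u)\big)\le-k^{1/3}\sqrt m .$$
\end{lemma}

\begin{proof}
Note that $M\lambda\sigma\asymp k^2$. By Lemma \ref{lem:sites}(a), $\E|S_0|=O(k^{42})$ and $\E|S_1|=O(k^{24})$. The expected number of sites with a non-simple shock within $\gamma_1$ is $O(\Lambda k^{-2})$. So we may assume that $|S_0|\le k^{43}$, that $|S_1|\le k^{24}\log k$, and that Lemma \ref{lem:sites}(c) applies to all of $S_1$. At a cost of $o(1)$ in probability, we treat $\vartheta$ as uniform and independent of $A$ and the functions $U_i$.

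We use the following form of Gaussian concentration \cite{ledoux}. If $X$ is an $L$-Lipschitz function of a uniform point of $[0,2\pi]^m$, then $\mathbb P(|X-\E X|>r)\le2e^{-cr^2/L^2}$.

\emph{Step 1: minimizing over the coordinates outside $S_0$.} The function $V$ is $\gamma_0$-Lipschitz in each site coordinate. By Lemma \ref{lem:sites}(b) with $\gamma=\gamma_0$, each site outside $S_0$ can be moved into its interval $I_i$ without increasing $H$. For $\vartheta'\in\R^m$ define
$$\mathcal E(\vartheta')=\min_w\Big\{\sum_{i\notin S_0}U_i(w_i)+a\,\Phi(\vartheta'+\omega Ow)\Big\},$$
where $w$ vanishes on $S_0$ and $z_i+w_i\in I_i$ at the other sites.

Since $a\omega^2=O(k^{-12})$, this problem is $\frac14$-strongly convex. Its minimizer $w(\vartheta')$ has norm at most $4a\omega\sqrt m=o(1)$ and is $4a\omega$-Lipschitz in $\vartheta'$. By the envelope theorem, $\nabla\mathcal E(\vartheta')=-a\sin(\vartheta'+\omega Ow(\vartheta'))$, coordinatewise. Hence
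\begin{equation}\label{eq:lip}
\nabla\mathcal E\text{ is }2a\text{-Lipschitz},\qquad\mathcal E-a\Phi\text{ is }O(k^{-12}\sigma)\text{-Lipschitz}.
\end{equation}
If the displacement from $z$ on $S_0$ is fixed at $y$, the minimum of $H-H_0$ over the other coordinates in $\mathcal B$ is
\begin{equation}\label{eq:profile}
\sum_{i\in S_0}U_i(y_i)+\mathcal E(\vartheta+2\pi Ay).
\end{equation}

\emph{Step 2: rounding the coordinates in $S_0$.} Fix $y$ and $i\in S_0$. As a function of $\vartheta$, the derivative $\partial_{y_i}\mathcal E(\vartheta+2\pi Ay)$ has mean zero, by periodicity. It is $2\pi\sigma$-Lipschitz by \eqref{eq:lip}, so it exceeds $\gamma_1/2$ in absolute value with probability at most $2e^{-ck^{44}}$.

A $1/M$-net of the possible $y$ has $e^{O(k^{43}\log k)}$ points, and the derivative is $O(\sigma\sqrt M)$-Lipschitz in $y$. So with high probability all these derivatives are at most $\gamma_1$ in absolute value, throughout the box.

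Let $u\in\mathcal B$ have displacement $y$ on $S_0$, and let $\Delta=\Delta(u)$. Lemma \ref{lem:sites}(b) and (c) give $U_i(y_i)\ge\gamma_1|y_i-\Delta_i|-\gamma_1^2$ for every $i\in S_0$. Since $|S_0|\gamma_1^2\le k^{87}\sigma^2=o(\sigma)$, we obtain from \eqref{eq:profile} that
\begin{equation}\label{eq:round}
H(u)-H_0\ge\mathcal E\big(\vartheta+2\pi A\Delta(u)\big)-o(\sigma).
\end{equation}

\emph{Step 3: replacing $\mathcal E$ by $a\Phi$.} Let $\bar e$ be the mean of $\mathcal E-a\Phi$ on the torus. Use \eqref{eq:lip} and a union bound over the $3^{|S_1|}$ vectors $\Delta\in\{0,\pm1\}^{S_1}$. With high probability, for all of them,
\begin{equation}\label{eq:second}
\big|(\mathcal E-a\Phi)(\vartheta+2\pi A\Delta)-\bar e\big|\le Ck^{-12}\sigma\sqrt{k^{24}\log k}=C\sigma\sqrt{\log k}.
\end{equation}

\emph{Step 4: a good configuration exists.} Call a site \emph{free} if it has a simple shock in $(h_i,h_i+\gamma_2)$. Then $i\in S_1$ and $U_i(1)\le\gamma_2$. Given everything except $\xi^*$, sites are free independently, each with probability at least $\pi_0=c\lambda\gamma_2/\Lambda$.

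Thin the free sites independently, so that every site is kept with probability exactly $\pi_0$. On the exceptional event of Lemma \ref{lem:sites}, take a fresh random set with this law instead. The kept set is then independent of $A$. Its expected size is $\asymp k^{5/4}/\Lambda$, so with high probability it has at least $k$ elements. Let $S$ consist of the first $k$. Up to total variation $o(1)$, the columns of $A$ in $S$ and the vector $\vartheta$ are independent and uniform.

The $2^k$ points $\vartheta+2\pi A\Delta$, $\Delta\in\{0,1\}^S$, are then uniform on the torus and pairwise independent. For one uniform point, split the $m$ coordinates into $\lfloor k/4\rfloor$ nearly equal groups. By the central limit theorem, the cosines in each group sum to at most $-c\sqrt{m/k}$ with probability at least $1/4$. So $\Phi\le-c\sqrt{km}$ with probability at least $2^{-k/2}$. By Chebyshev's inequality, with high probability some $\Delta^*\in\{0,1\}^S$ has
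$$\Phi(\vartheta+2\pi A\Delta^*)\le-c\sqrt{km}.$$

\emph{Step 5: comparison.} Let $F(u)\le\min F+\sigma$. By \eqref{eq:loc}, $u\in\mathcal B$. By Lemma \ref{lem:local} and \eqref{eq:profile},
$$H(u)-H_0\le k\gamma_2+\mathcal E(\vartheta+2\pi A\Delta^*)+2\sigma .$$
Combining this with \eqref{eq:round} and \eqref{eq:second} gives
$$a\,\Phi\big(\vartheta+2\pi A\Delta(u)\big)\le-c\sigma\sqrt k+O(\sigma k^{1/4})\le-\sigma k^{1/3}.\qedhere$$
\end{proof}

It remains to show that such a vector $\Delta$ cannot be found efficiently. Let $\upsilon=k^{-300}$ and let $q$ be the least prime above $k^{301}$. Take $B\in\Z_q^{\ell\times M}$ uniform. A \emph{lossy} matrix $A$ has rows $B^T\mathbf s_j/q+\mathbf e_j$, reduced modulo one to $[-\frac12,\frac12)$, with independent $\mathbf s_j,\mathbf e_j$ as in Assumption \ref{as:lwe}. By that assumption and a hybrid argument over the $m$ rows, a lossy matrix is indistinguishable from a uniform one \cite{gkpv,akpw}.

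\begin{lemma}\label{lem:lossy}
Let $A$ be lossy and let $\vartheta$ be uniform and independent of it. With high probability, $\Phi(\vartheta+2\pi A\Delta)>-k^{1/3}\sqrt m$ for all $\Delta\in\{0,\pm1\}^M$.
\end{lemma}

\begin{proof}
With high probability $\|\mathbf e_j\|_1\le Mk\upsilon\le1/m$ for all $j$. Since $\Delta$ is an integer vector, $(A\Delta)_j$ then equals $\ip{\mathbf s_j}{B\Delta}/q$ modulo one, up to an error $1/m$. The vector $B\Delta\bmod q$ takes at most $q^\ell=e^{O(\sqrt k\log k)}$ values. So $\Phi(\vartheta+2\pi A\Delta)$ is always within $2\pi$ of one of $q^\ell$ sums of $m$ independent centered cosines. By Hoeffding's inequality, each of these is below $-k^{1/3}\sqrt m/2$ with probability at most $e^{-k^{2/3}/8}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, part 3]
Suppose a polynomial time algorithm achieves $\gap\le p^{2-\zeta}/n^2$ with probability $P$. Consider the following test for a matrix $A$ with entries in $[-\frac12,\frac12)$. Reject if $\|A\|>\sqrt M$. Otherwise build the model from $A$, draw $n$ samples, and run the algorithm. Choose a block uniformly at random, let $u$ be the rescaled output on that block, and compute $\vartheta$ and $\Delta(u)$. Accept if
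$$\Phi\big(\vartheta+2\pi A\Delta(u)\big)\le-k^{1/3}\sqrt m .$$
The test runs in time polynomial in $\ell$.

Let $A$ be uniform. When the algorithm succeeds, \eqref{eq:sum} and \eqref{eq:nu} bound the average of $F(u)-\min F$ over the blocks by
$$\frac{\nu\,p^{2-\zeta}}{nQ}\le d^2p^{-\zeta}=o(\sigma).$$
By Markov's inequality, the chosen block then has $F(u)\le\min F+\sigma$ with high probability. By Lemma \ref{lem:main}, the test accepts with probability at least $P-o(1)$.

Let $A$ be lossy. Given any $A$ that passes the norm check, $\vartheta$ is within $o(1)$ of uniform. By Lemma \ref{lem:lossy}, the test accepts with probability $o(1)$, whatever the algorithm returns.

The two acceptance probabilities differ negligibly under Assumption \ref{as:lwe}. Hence $P=o(1)$.
\end{proof}

\end{document}
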